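# On the Exact Limits and Optimal Sampling of Randomized Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized ensemble classifier (REC) answers each query with *one* of $M$ classifiers, drawn at random. Dbouk & Shanbhag (2023) bounded its adversarial risk in terms of the risks of its members, and listed the candidates for the optimal sampling probability when $M\le3$. For larger ensembles one may ask: *"Which sampling probabilities can be optimal?"*, *"With what risk?"*, and *"How many candidates are there?"* Given only the individual risks, we determine for every $M$ all possible pairs of an optimal sampling probability and its risk. The known lower bound is the lowest point of this set. We identify the unique minimal list of candidates and prove that its size is $3^{M^2}/(12^MM!)$ up to a factor $O(M)$. We also find the growth rate of the smallest approximate lists, and tight risk bounds that account for transferability.

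## 1 Introduction

Robust classifiers are expensive to run, and averaging several of them multiplies the expense. Randomized ensembles (Pinot et al., 2020) evaluate a single member per query, while forcing the adversary to attack without knowing which one. Since weak attacks can overstate their robustness (Dbouk & Shanbhag, 2022), it is important to know what they can provably achieve.

For members with adversarial risks $0<\eta_1\le\dots\le\eta_M\le1$, Dbouk & Shanbhag (2023, Theorem 3) proved that every sampling probability $\alpha$ satisfies
$$\min_{k\in[M]}\frac{\eta_k}{k}\le\eta(\alpha)\le\eta_M.\tag{1}$$
Both ends can be attained. They also showed that an optimal $\alpha$ lies among 3 fixed vectors if $M=2$, and among 10 if $M=3$. However, the lower bound describes only the most favorable ensemble, in which the best few members are sampled uniformly. It leaves open which other optima occur and how robust they are.

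**Contributions.** Under the hypotheses of (1), we prove that $\alpha$ can be optimal with risk $v$ *if and only if* $\beta(\alpha)\le v\le\eta_1$, where $\beta$ is the value of an explicit linear program. We also characterize when $\alpha$ can be the only optimum (Theorem 1). The new limit can exceed the earlier bounds by a factor of order $M$. Next, we extend the lists of 3 and 10 vectors to every $M$ and count them, in both exact and approximate form (Theorems 2 and 3). Finally, we extend the lower bound in (1) to any collection of joint risks, keeping it tight (Theorem 4).

## 2 Background and Related Work

**Randomized Ensembles.** Meunier et al. (2021) studied mixtures through minimax duality, which we also use. In proving (1), Dbouk & Shanbhag (2023) obtained the pointwise bound
$$\eta(\alpha)\ge h(\alpha):=\sum_{i=1}^M(\eta_i-\eta_{i-1})\max_{j\ge i}\alpha_j,\qquad\eta_0:=0,\tag{2}$$
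and attained it with nested vulnerable sets. Our Theorem 4 adapts that construction. Gnecco Heredia et al. (2023) sharpened the upper bound to $\sum_i\alpha_i\eta_i$ and used its slack, the matching penny gap, to decide when a given mixture helps. Gnecco Heredia et al. (2025) designed attacks around the subsets of classifiers that can be fooled together. These works do not determine the possible optima.

**Comparative Probability.** Our candidates are the probability vectors determined by equalities between their subset sums. The positive ones were studied in measurement theory (Fishburn & Odlyzko, 1989; Van Lier, 1989). We know of no earlier link to RECs, and no count with the precision of Theorem 2.

**Spans of Random Vectors.** Odlyzko (1988) and Kahn et al. (1995) showed that, in sufficiently large codimension, random sign vectors typically span no further sign vectors. Zuev (1989) used such a result for counting. For smaller codimension, see the preprints of Irmatov (2024) and Xie (2026), which we do not use.

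We need hyperplanes spanned by vectors in $\{-1,0,1\}^n$. Singularity estimates bound the number of further points on such a hyperplane (cf. Voigt & Ziegler, 2006). Those of Jain et al. (2021) allow $e^{o(n)}$ points, and those of Hu et al. (2026) allow $n^{1+o(1)}$. We reduce this to one opposite pair, with constant probability, using incidence geometry.

## 3 Preliminaries & Problem Setup

**Notation.** Let $M\ge2$, and let $\Delta_M$ be the probability simplex, with vertices $e_1,\dots,e_M$. For $I\subseteq[M]$, write $\alpha(I)=\sum_{i\in I}\alpha_i$. Vectors in $\mathcal T_n=\{-1,0,1\}^n$ are called *ternary*. The symbol $\lesssim$ hides an absolute constant, and $\max\varnothing=0$.

Fix a closed and bounded perturbation set $\mathcal S\subset\mathbb R^d$ with at least $2^M$ points, such as an $\ell_p$ ball. The size condition is needed only to construct examples. An *instance* consists of classifiers $f_1,\dots,f_M:\mathbb R^d\to[C]$, with $C\ge2$, and a distribution of data-points $z=(x,y)$.

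**Definition 1.** The *configuration* of $z$ is
$$\mathcal K(z)=\{I\subseteq[M]:\ \exists\,\delta\in\mathcal S\ \text{ such that } f_i(x+\delta)\ne y\ \ \forall i\in I\},$$
which we assume to be measurable in $z$. The *adversarial risk* of $\alpha\in\Delta_M$ and the *joint risk* of $I\subseteq[M]$ are
$$\eta(\alpha)=\mathbb E\Big[\max_{I\in\mathcal K(z)}\alpha(I)\Big],\qquad\eta_I=\mathbb P\{I\in\mathcal K(z)\}.$$

Thus $\eta$ is the risk in (1): the adversary knows $\alpha$, but not the sampled index. The individual risks are $\eta_i=\eta_{\{i\}}=\eta(e_i)$.

## 4 The Optimal Risk of a Randomized Ensemble Classifier

This section states and interprets the results. Appendix A contains the proofs.

### 4.1 Properties of the Minimizers

**Definition 2.** A *tie* of $\alpha\in\Delta_M$ is a ternary vector $t$ with $t^\top\alpha=0$. We call $\alpha$ *rigid* if its ties span a space of dimension $M-1$. The finite set of rigid vectors is denoted by $\mathcal A_M$.

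**Proposition 1.** *In every instance, some minimizer of $\eta$ belongs to $\mathcal A_M$.*

**Intuition.** The adversary's choice depends only on how $\alpha$ ranks the subsets of $[M]$. While $\alpha$ can move without changing that ranking, the risk changes linearly.

**Small Ensembles.** Up to order and normalization, the positive rigid vectors with at most three entries are $(1)$, $(1,1)$, $(1,1,1)$ and $(2,1,1)$. Padding with zeros gives the lists of Dbouk & Shanbhag (2023).

### 4.2 Exact Fundamental Limits

Given the individual risks, define
$$\beta(\alpha)=\min\Big\{\max_{i}\mathbb P\{i\in I\}\ :\ \mathbb P\{\alpha(I)\ge\alpha_i\}\ge\eta_i\ \ \forall i\in[M]\Big\}.\tag{3}$$
The minimum is over all distributions of a random subset $I\subseteq[M]$. This is a linear program involving only $\alpha$ and $\eta_1,\dots,\eta_M$.

**Theorem 1.** *Fix $0<\eta_1\le\dots\le\eta_M\le1$ and $\alpha\in\Delta_M$, and consider all instances with these individual risks.*

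*(a) There is an instance in which $\alpha$ minimizes $\eta$ and $\eta(\alpha)=v$ if and only if*
$$\beta(\alpha)\le v\le\eta_1.$$

*(b) Suppose $\alpha$ is not a vertex. There is an instance in which $\alpha$ is the unique minimizer if and only if $\alpha\in\mathcal A_M$ and $\beta(\alpha)<\eta_1$. Its risk can then be any value in $(\beta(\alpha),\eta_1)$. A vertex can be the unique minimizer if and only if it is $e_1$ and $\eta_1<\eta_2$.*

*(c) If $U$ is the support of $\alpha$, then*
$$\beta(\alpha)\ge h(\alpha)\qquad\text{and}\qquad\beta(\alpha)\ge\frac{\max_{i\in U}\eta_i}{|U|}.$$
*The second bound is an equality when $\alpha$ is uniform on $U$.*

**Interpretation.** The set $I$ consists of the classifiers fooled by an optimal attack. Whenever $f_i$ is vulnerable, this attack collects mass at least $\alpha_i$. At an optimum, it also fools all sampled classifiers equally often. Part (a) says that these facts, together with $v\le\eta_1$, are the only restrictions.

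**Recovering the Known Limit.** If $k=\max U$, then $|U|\le k$, so (a) and (c) give the lower bound in (1). Its tightness follows by taking $\alpha$ uniform on $[m]$, where $m$ minimizes $\eta_k/k$.

**Size of the Improvement.** Let $M=2k\ge4$. Give the first $k$ classifiers risk $2/M$ and probability $1/(k+1)$ each. Give the others risk $1$ and probability $1/(k(k+1))$ each. This $\alpha$ is rigid. A uniformly random singleton is feasible in (3), so (c) gives $\beta(\alpha)=1/M<\eta_1$.

Hence $\alpha$ can be the unique optimum, and whenever it is optimal its risk is at least $1/M$. In comparison, (1) gives $4/M^2$ and (2) gives less than $8/M^2$. A ratio of larger order is impossible, since both earlier bounds are at least $\eta_1/M$.

**Simple Classifiers Suffice.** For an $\ell_p$ ball with $1\le p<\infty$ and $d\ge M$, every instance required in Theorem 1 can be built from the same $M$ decision stumps. Only the data distribution changes.

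### 4.3 Optimal Sampling

**Corollary 1.** *A subset of $\Delta_M$ contains a minimizer for every instance if and only if it contains $\mathcal A_M$. With the individual risks fixed as in Theorem 1, every non-vertex member of $\mathcal A_M$ occurs as a unique minimizer if and only if $\eta_M<2\eta_1$.*

In particular, equally robust members need not be sampled equally. The next theorem counts the possibilities.

**Theorem 2.** *There is an absolute constant $c>0$ such that, as $M\to\infty$,*
$$c\,\frac{3^{M^2}}{12^M\,M!}\ \le\ |\mathcal A_M|\ \le\ (4+o(1))\,M\,\frac{3^{M^2}}{12^M\,M!}.$$

**Main Idea.** Up to signs, $M-1$ independent ternary vectors determine a rigid vector. The difficulty is that many choices could span the same hyperplane. We control this by growing a random matrix one row and one column at a time, and tracking a small moment of the number of extra ternary vectors in its row space. A row costs a constant factor, by the Szemerédi–Trotter theorem. A column gains a power of $M$, by the Littlewood–Offord inequality.

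**Approximate Search.** Let $N_M(\xi)$ be the smallest size of a set $\mathcal L\subseteq\Delta_M$ such that $\min_{\mathcal L}\eta\le\min_{\Delta_M}\eta+\xi$ in every instance.

**Theorem 3.** *As $M\to\infty$, uniformly in $0<\xi\le1$,*
$$\ln N_M(\xi)=(1+o(1))\,M\min\{\ln(1/\xi),\ M\ln3\}+O(M).$$
*For $\xi\ge e^{-\sqrt M}$, we have more precisely $\ln N_M(\xi)=M\ln(1/\xi)+O(M)$.*

On this logarithmic scale, a plain grid is optimal down to tolerance about $3^{-M}$, and the exact list is optimal below it. The result concerns lists fixed in advance. It therefore explains the need for adaptive methods, such as the sub-gradient algorithm of Dbouk & Shanbhag (2023).

### 4.4 Tight Bounds under Transferability

Suppose the joint risks are known for a nonempty family $\mathcal I$ of nonempty subsets of $[M]$.

**Theorem 4.** *In every instance and for all $\alpha\in\Delta_M$,*
$$\eta(\alpha)\ge h_{\mathcal I}(\alpha):=\int_0^1\max\{\alpha(I):I\in\mathcal I,\ \eta_I>s\}\,ds.$$
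*Some instance with the same joint risks on $\mathcal I$ attains equality for all $\alpha$ simultaneously. Moreover,*
$$\min_{\alpha\in\Delta_M}h_{\mathcal I}(\alpha)=\max_{w\in\mathcal W}\ \min_{i\in[M]}\sum_{I\ni i}w_I,\tag{4}$$
*where $\mathcal W$ consists of the nonnegative $(w_I)_{I\in\mathcal I}$ with $\sum_{J:\,\eta_J\le\eta_I}w_J\le\eta_I$ for all $I\in\mathcal I$.*

Singletons give (2). Adding just the set $[M]$ gives the following.

**Corollary 2.** *Let $\eta_1\le\dots\le\eta_M$, and let $\tau=\eta_{[M]}$ be the probability that one perturbation can fool all members. The tight lower bound given these numbers is*
$$\min_{\alpha\in\Delta_M}\eta(\alpha)\ge\tau+\min_{k\in[M]}\frac{\eta_k-\tau}{k}.$$

**Implications.** As an illustration, take five members of risk $0.55$, with $\tau=0.45$. The limit is $0.47$, whereas (1) gives $0.11$.

## 5 Discussion

We have described all optima compatible with given individual risks, for ensembles of any size. Two questions remain. The first is to close the factor $O(M)$ in Theorem 2, where we expect the upper bound to be the truth. The second is to estimate the joint risks of trained networks. By Theorem 4, such estimates would quantify how far transferability keeps them from the limit in (1).

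## A Omitted Proofs and Derivations

### A.1 Proof of Proposition 1

The function $\eta$ is continuous and convex, so its minimizers form a nonempty compact convex set. Let $\alpha$ be an extreme point of this set, and suppose it is not rigid. Then some $u\ne0$ is orthogonal to every tie and to the all-ones vector. If $\alpha_i=0$, then $e_i$ is a tie, so $u_i=0$. Hence $\alpha+\lambda u\in\Delta_M$ for small $|\lambda|$.

Every equality $\alpha(I)=\alpha(J)$ is expressed by a tie, and so persists along this segment. Strict inequalities persist for small $|\lambda|$. Thus $\eta(\alpha+\lambda u)$ is affine near $\lambda=0$. Having a minimum there, it is constant, which contradicts extremality. ∎

### A.2 Proof of Theorem 1

#### A.2.1 Useful Lemmas

For $V\subseteq[M]$ and $s\ge0$, put $\mathcal K_\alpha(V,s)=\{J\subseteq V:\alpha(J)\le s\}$.

**Lemma 1.** *Every distribution on nonempty downward-closed families of subsets of $[M]$ is the distribution of $\mathcal K(z)$ in some instance. If $\mathcal S$ is an $\ell_p$ ball of radius $\epsilon>0$, with $1\le p<\infty$ and $d\ge M$, then $M$ fixed stumps realize all families $\mathcal K_\alpha(V,s)$.*

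*Proof.* Choose distinct $\delta_I\in\mathcal S$ for $I\subseteq[M]$. For each family $\mathcal K$, choose a point $x_{\mathcal K}$ with label 1, so that the sets $x_{\mathcal K}+\mathcal S$ are disjoint. Let $f_i(x_{\mathcal K}+\delta_I)=2$ when $i\in I\in\mathcal K$, and let $f_i=1$ elsewhere. Then $x_{\mathcal K}$ has configuration $\mathcal K$, and we give it the required probability.

For the second claim, let $f_i(x)=1$ if $x_i>0$, and $f_i(x)=2$ otherwise. Choose $s'>s$ so that no subset sum of $\alpha$ lies in $(s,s']$. Take label 1, with $x_i=\epsilon(\alpha_i/s')^{1/p}$ for $i\in V$ and $x_i=2\epsilon$ otherwise. A set $J$ can be fooled exactly when $\sum_{i\in J}x_i^p\le\epsilon^p$, that is, when $J\in\mathcal K_\alpha(V,s)$. ∎

We may therefore specify an instance by a random configuration. Mixing such distributions takes convex combinations of the risk functions.

**Lemma 2.** *If a random variable $W\in[0,1]$ satisfies $\mathbb P\{W\ge a_k\}\ge b_k$ for finitely many $(a_k,b_k)\in[0,1]^2$, then $\mathbb EW\ge\int_0^1\max\{a_k:b_k>s\}\,ds$.*

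*Proof.* The region under the graph of $r\mapsto\mathbb P\{W>r\}$, $r\ge0$, has area $\mathbb EW$. It contains all rectangles $[0,a_k)\times[0,b_k)$, and the integral is the area of their union. ∎

**Lemma 3.** *If $\alpha$ minimizes $\eta$, then $\beta(\alpha)\le\eta(\alpha)$.*

*Proof.* Put $v=\eta(\alpha)$. Consider the finite game in which the defender picks $i$, and the attacker picks a rule $\sigma$ selecting a member of each configuration. The payoff is $\mathbb P\{i\in\sigma(\mathcal K(z))\}$, so the value is $v$. The minimax theorem gives a random $I\in\mathcal K(z)$ with $\mathbb P\{i\in I\}\ge v$ for all $i$. Then
$$v\le\sum_i\alpha_i\mathbb P\{i\in I\}=\mathbb E\,\alpha(I)\le\mathbb E\max_{J\in\mathcal K(z)}\alpha(J)=v.$$
Equality in the first step gives $\mathbb P\{i\in I\}=v$ whenever $\alpha_i>0$. Equality in the second inequality gives $\alpha(I)\ge\alpha_i$ almost surely on the event $\{i\}\in\mathcal K(z)$, which has probability $\eta_i$. After deleting the indices with $\alpha_i=0$, the set $I$ is feasible in (3) with value $v$. ∎

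**Lemma 4.** *Let $\alpha\in\mathcal A_M$ not be a vertex. Then $\max_i\alpha_i\le1/2$, and $\alpha$ is the unique minimizer in an instance whose individual risks all equal 1.*

*Proof.* Let $\alpha_j$ be a largest entry. If $\alpha_j>1/2$, then no tie involves $j$. So $e_j$ is orthogonal to every tie, and rigidity forces $\alpha=e_j$. Hence $\alpha_j\le1/2$.

Call $J$ *heavy* if $\alpha(J)\ge\alpha_j$. For each heavy $J$, form the list
$$(J,\ J^c)\quad\text{if }j\notin J,\qquad\qquad(J,\ J^c\cup\{j\},\ [M]\setminus\{j\})\quad\text{if }j\in J.$$
Each list consists of heavy sets and covers all indices equally often. Draw $I$ uniformly from the concatenation of these lists. Every heavy set has positive probability, and $v'=\mathbb P\{i\in I\}$ does not depend on $i$.

Use the configuration $\mathcal K_\alpha([M],\alpha(I))$. It contains every singleton, so all individual risks are 1. Its risk function $\eta'$ satisfies
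$$\eta'(\gamma)\ge\mathbb E\,\gamma(I)=v'\qquad(\gamma\in\Delta_M),$$
with equality at $\alpha$.

If equality holds at $\gamma$, then $\gamma(J)\le\gamma(J')$ whenever $J'$ is heavy and $\alpha(J)\le\alpha(J')$. So heavy sets of equal $\alpha$-mass have equal $\gamma$-mass. A tie is given by disjoint sets $J,J'$ of equal $\alpha$-mass. If they are not heavy, neither contains $j$, and adding $j$ makes both heavy. In either case $\gamma(J)=\gamma(J')$. Thus $\gamma$ is orthogonal to every tie, and $\gamma=\alpha$. ∎

#### A.2.2 Main Proof

**Part (a).** Necessity follows from Lemma 3 and $\eta(\alpha)\le\eta(e_1)$.

Conversely, let $\beta(\alpha)\le v\le\eta_1$ and take an optimal $I$ in (3). Add absent indices at random so that $\mathbb P\{i\in I\}=v$ for every $i$. This preserves the constraints, and hence
$$\mathbb P\{i\in I\}\le\eta_i\le\mathbb P\{\alpha(I)\ge\alpha_i\}.$$
The event on the left is contained in the event on the right. Using further randomness, we can therefore choose $V$ with
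$$I\subseteq V\subseteq\{i:\alpha_i\le\alpha(I)\},\qquad\mathbb P\{i\in V\}=\eta_i\quad\forall i.$$

Use the configuration $\mathcal K_\alpha(V,\alpha(I))$. It contains $\{i\}$ exactly when $i\in V$, so the individual risks are correct. It contains $I$, so $\eta(\gamma)\ge\mathbb E\,\gamma(I)=v$ for all $\gamma\in\Delta_M$. No member has larger $\alpha$-mass than $I$, so $\eta(\alpha)=v$.

**Part (b).** A unique non-vertex minimizer is rigid by Proposition 1, and satisfies $\beta(\alpha)\le\eta(\alpha)<\eta_1$.

Conversely, let $\alpha$ be a rigid non-vertex and let $\beta(\alpha)<v<\eta_1$. Take $\eta'$ and $v'$ from Lemma 4. For small $\lambda>0$, set
$$\tilde\eta_i=\frac{\eta_i-\lambda}{1-\lambda}\in(0,\eta_i],\qquad\tilde v=\frac{v-\lambda v'}{1-\lambda}\in(\beta(\alpha),\tilde\eta_1).$$
Lowering the risks cannot increase (3). Part (a) thus gives a risk function $\tilde\eta$ with individual risks $\tilde\eta_i$, minimized at $\alpha$ with value $\tilde v$. The mixture $\lambda\eta'+(1-\lambda)\tilde\eta$ has individual risks $\eta_i$, unique minimizer $\alpha$, and minimum $v$.

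The condition for a vertex is clearly necessary. For sufficiency, take any random $V$ with marginals $\eta_i$. The configuration $\mathcal K_\alpha(V,1)$ gives $\eta(\gamma)=\sum_i\gamma_i\eta_i$.

**Part (c).** For feasible $I$, Lemma 2 gives
$$\max_i\mathbb P\{i\in I\}\ge\mathbb E\,\alpha(I)\ge\int_0^1\max\{\alpha_i:\eta_i>s\}\,ds=h(\alpha).$$
With $k=\max U$, we also have
$$\eta_k\le\mathbb P\{I\cap U\ne\varnothing\}\le|U|\max_i\mathbb P\{i\in I\}.$$
If $\alpha$ is uniform on $U$, this is attained by letting $I$ be a uniform singleton from $U$ with probability $\eta_k$, and empty otherwise. ∎

### A.3 Proof of Corollary 1

Let $\alpha$ be a rigid non-vertex, with largest entry $\alpha_j\le1/2$. Let $I$ equal $\{j\}$ or its complement with probability $\eta_M/2$ each, and be empty otherwise. This is feasible in (3), so $\beta(\alpha)\le\eta_M/2$. Equality holds for $\alpha=(e_1+e_M)/2$ by Theorem 1(c). Theorem 1(b) now proves the second assertion.

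After relabeling the classifiers, each vertex is also a unique minimizer. So every member of $\mathcal A_M$ is needed, and Proposition 1 shows that they suffice. ∎

### A.4 Proof of Theorem 2

We use four published results.

- **(R1)** (Szemerédi & Trotter, 1983.) Given $m$ points in the real projective plane and $k\ge2$, the number of lines containing at least $k$ of them is $\lesssim m^2/k^3+m/k$.
- **(R2)** (Melchior, 1941.) For a finite non-collinear set in that plane, let $m_k$ count the lines with exactly $k$ points. Then $m_2\ge3+\sum_{k\ge4}(k-3)m_k$. In particular, at least half of the spanned lines have at most three points.
- **(R3)** (Erdős, 1945, applied conditionally on the support of $u$.) If a real vector $a$ has $k\ge1$ nonzero entries and $u$ is uniform ternary, then $\sup_s\mathbb P\{a^\top u=s\}\lesssim k^{-1/2}$.
- **(R4)** (Jain et al., 2021, Theorem 1.4.) The least singular value of a uniform ternary $n\times n$ matrix satisfies $\mathbb P\{s_{\min}\le r/\sqrt n\}\le C_0r+3^{-n+o(n)}$, uniformly in $r\ge0$, for an absolute constant $C_0$.

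#### A.4.1 Useful Lemmas

The first lemma is a weighted form of the dyadic argument of Beck (1983).

**Lemma 5.** *Give finitely many points of the real projective plane weights $\mu(p)\ge1$, with total at most $N$. For a line $\ell$, let $\mu(\ell)$ be its total weight, and let $\nu(\ell)=N^{-2}\sum\mu(p)\mu(q)$, summed over ordered pairs of distinct points on $\ell$. For $0<\theta\le1/4$,*
$$\sum_{\ell:\ \mu(\ell)\le\sqrt N}\nu(\ell)\,\mu(\ell)^\theta\lesssim\frac1N\sum_p\mu(p)^{1+\theta}.$$

*Proof.* For $i\ge0$, put $P_i=\{p:2^i\le\mu(p)<2^{i+1}\}$ and $\pi_i=2^i|P_i|/N\le1$.

Consider a line with $2^j\le\mu(\ell)<2^{j+1}$, where $2^j\le\sqrt N$. For some $i\le j$, it contains at least $2^{5(j-i)/6}/20$ points of $P_i$. Otherwise its weight would be at most
$$\frac{2^j}{10}\sum_{r\ge0}2^{-r/6}<2^j.$$
Assign the line one such type $(i,j)$. Fix a type, and write $R=2^{j-i}$ and $k=\lceil R^{5/6}/20\rceil$.

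If $k\ge2$, use (R1) and $\nu(\ell)\le4^{j+1}/N^2$. The sum of $\nu(\ell)$ over this type is
$$\lesssim\frac{\pi_i^2R^2}{k^3}+\frac{\pi_iR}{k}\cdot\frac{2^j}{N}\lesssim\pi_iR^{-1/2},$$
since $2^j/N\le2^{-j}\le1/R$.

If $k=1$, then $R<37$. For $p\in P_i\cap\ell$, we have $\nu(\ell)\le2\mu(\ell)(\mu(\ell)-\mu(p))/N^2$. The differences $\mu(\ell)-\mu(p)$ sum to at most $N$ over the lines through $p$. So the sum over this type is at most $|P_i|2^{j+2}/N=4\pi_iR\lesssim\pi_iR^{-1/2}$.

The left side of the lemma is therefore
$$\lesssim\sum_i\sum_{j\ge i}\pi_i2^{j\theta}2^{-(j-i)/2}\lesssim\sum_i\pi_i2^{i\theta}\le\frac1N\sum_p\mu(p)^{1+\theta}.\qquad∎$$

From now on, $t_1,\dots,t_{n-1}$ are i.i.d. uniform in $\mathcal T_n$, and $V_j$ is the span of the first $j$. Let $\mathcal R$ be the event $\dim V_{n-1}=n-1$. The next argument follows Odlyzko (1988).

**Lemma 6.** *There are absolute constants $\kappa,c_1>0$ such that the following event $\mathcal G$ has probability at least $1-e^{-c_1n}$ for large $n$: the event $\mathcal R$ holds, and no linear combination of the $t_i$ with between $2$ and $\kappa n$ nonzero coefficients is ternary.*

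*Proof.* By (R4), $\mathcal R$ fails with probability at most $3^{-n+o(n)}$.

Suppose $\mathcal R$ holds and a combination with exactly $k\ge2$ nonzero coefficients is ternary. Those $k$ rows have an invertible $k\times k$ minor. There are at most $\binom nk^23^k$ choices for the position of this minor and the values of the combination on its columns. Fix a choice and condition on the minor. The coefficients are then determined, and we may assume they are all nonzero.

For nonzero $a,b$, the expression $au+bu'$ takes at least five values on the nine pairs $(u,u')\in\mathcal T_2$. It therefore lies in any given three-element set with probability at most $7/9$. So each remaining column independently gives a ternary value with probability at most $7/9$. Finally,
$$\sum_{2\le k\le\kappa n}\binom nk^23^k(7/9)^{n-k}$$
is exponentially small if $\kappa$ is small enough. ∎

**Lemma 7.** *There is an absolute $c_2>0$ such that, for large $n$, with probability at least $c_2$ the space $V_{n-1}$ is a hyperplane containing at most $2n$ nonzero ternary vectors.*

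*Proof.* Fix $0<\theta\le1/4$ with $3^\theta<e^{c_1}$. Put $N=3^n$ and
$$X_n=|\mathcal T_n\cap(V_{n-2}\setminus V_{n-3})|,\qquad Z_n=|\mathcal T_n\cap(V_{n-1}\setminus V_{n-3})|.$$

**1. Adding a row.** Condition on linearly independent $t_1,\dots,t_{n-3}$. The one-dimensional subspaces of $\mathbb R^n/V_{n-3}$ form a projective plane. Let $\mu(p)$ count the ternary vectors whose image spans $p$, and keep the points of positive weight. These points are not collinear, since $\mathcal T_n$ spans $\mathbb R^n$.

The image of $t_{n-2}$ spans $p$ with probability $\mu(p)/N$, and then $X_n=\mu(p)$. With probability $\nu(\ell)$, the event $\mathcal R$ holds and $V_{n-1}$ corresponds to $\ell$, and then $Z_n=\mu(\ell)$. Applying Lemma 5 and averaging gives
$$\mathbb EZ_n^\theta\lesssim\mathbb EX_n^\theta+N^\theta\big(\mathbb P\{\mathcal R^c\}+\mathbb P\{Z_n>\sqrt N\}\big).$$

A further random row lying in $V_{n-1}$ produces a singular matrix. So (R4) gives $\mathbb EZ_n\le3^{o(n)}$, and Markov's inequality gives $\mathbb P\{Z_n>\sqrt N\}\le3^{-n/2+o(n)}$. Hence
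$$\mathbb EZ_n^\theta\lesssim\mathbb EX_n^\theta+o(1).\tag{5}$$

**2. Adding a column.** Append an independent uniform ternary coordinate to each of $t_1,\dots,t_{n-1}$. These $n-1$ vectors in $\mathcal T_{n+1}$ define $X_{n+1}$.

On $\mathcal G$, the variable $X_{n+1}$ counts the coefficient vectors $a$ with $a_{n-1}\ne0$ whose combination is ternary in all $n+1$ coordinates. At most $Z_n$ such $a$ qualify in the first $n$ coordinates. Two of them are $\pm e_{n-1}$, which always qualify in the last. Each of the others has more than $\kappa n$ nonzero entries, so by (R3) it qualifies in the last with probability $\lesssim n^{-1/2}$. Jensen's inequality, conditionally on the first $n$ columns, gives
$$\mathbb E\big[(X_{n+1}-2)^\theta;\ \mathcal G\big]\lesssim n^{-\theta/2}\,\mathbb EZ_n^\theta.\tag{6}$$

The complement of $\mathcal G$ contributes at most $3^{\theta(n+1)}e^{-c_1n}=o(1)$ to $\mathbb EX_{n+1}^\theta$. Combining (5), (6) and the subadditivity of $x^\theta$ yields
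$$\mathbb EZ_{n+1}^\theta\lesssim1+n^{-\theta/2}\,\mathbb EZ_n^\theta.$$
Since $n^{-\theta/2}\to0$, this recursion is eventually a contraction. Using (6) once more, we obtain
$$\sup_n\mathbb EZ_n^\theta<\infty,\qquad\mathbb P\{X_n>2\}=o(1).\tag{7}$$

**3. Codimension two.** For $i\le n-2$, let $\mathcal E_i$ be the event that $t_1,\dots,t_{n-2}$ are linearly independent and have a ternary combination with at least two nonzero coefficients, including the $i$-th. By symmetry,
$$\mathbb P\{\mathcal E_i\}=\mathbb P\{\mathcal E_{n-2}\}\le\mathbb P\{X_n>2\}.$$
On $\mathcal G$, a ternary vector in $V_{n-2}$ other than $0,\pm t_1,\dots,\pm t_{n-2}$ makes more than $\kappa n$ of these events occur. By Markov's inequality and (7), such a vector exists with probability $o(1)$. In particular, $V_{n-3}$ contains exactly $2(n-3)$ nonzero ternary vectors with probability $1-o(1)$.

**4. Codimension one.** By (7), there is a constant $K$ with $\mathbb P\{\mathcal R,\ Z_n\le K\}\ge1/2$ for large $n$. Condition as in step 1, and write $\mathbb P'$ for the conditional probability.

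A line of weight at most $K$ has $\nu(\ell)\le K^2/N^2$. So there are at least $N^2K^{-2}\,\mathbb P'\{\mathcal R,\ Z_n\le K\}$ spanned lines. By (R2), at least half of all spanned lines have at most three points.

At most $N\,\mathbb P'\{X_n>2\}$ points have weight above 2, and each lies on at most $N$ spanned lines. Discard these lines. Every remaining spanned line with at most three points has $\mu(\ell)\le6$ and $\nu(\ell)\ge N^{-2}$. Therefore
$$\mathbb P'\{\mathcal R,\ Z_n\le6\}\ge\frac{\mathbb P'\{\mathcal R,\ Z_n\le K\}}{2K^2}-\mathbb P'\{X_n>2\}.$$
This also holds trivially when the first $n-3$ vectors are dependent. Averaging gives $\mathbb P\{\mathcal R,\ Z_n\le6\}\ge1/(4K^2)-o(1)$. Step 3 completes the proof, since $2(n-3)+6=2n$. ∎

#### A.4.2 Main Proof

Let $H_n$ count the linear hyperplanes of $\mathbb R^n$ spanned by ternary vectors. There are $3^{n(n-1)}$ sequences of $n-1$ ternary vectors. Every such hyperplane has at least $2^{n-1}(n-1)!$ ordered ternary bases, and those in Lemma 7 have at most $2^{n-1}n!$. Thus
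$$\frac{c_2\,3^{n(n-1)}}{2^{n-1}\,n!}\le H_n\le\frac{3^{n(n-1)}}{2^{n-1}(n-1)!},$$
where the lower bound holds for large $n$ and the upper bound for all $n\ge1$.

Sign changes of coordinates preserve $\mathcal T_M$. So taking absolute values of a normal vector and normalizing maps the hyperplanes counted by $H_M$ onto $\mathcal A_M$. A rigid vector with $k$ nonzero entries has exactly $2^{k-1}$ preimages. With $Q_k=3^{k^2}/(12^kk!)$, we get
$$|\mathcal A_M|\ge2^{1-M}H_M\ge4c_2Q_M.$$

Likewise, $\Delta_k$ has at most $2^{1-k}H_k\le4kQ_k$ positive rigid vectors. A vector is rigid exactly when its restriction to its support is rigid. Since $Q_k/Q_{k-1}=3^{2k-1}/(12k)>1$ for $k\ge2$,
$$|\mathcal A_M|\le\sum_{k=1}^M\binom Mk4kQ_k\le4M\big(Q_M+2^MQ_{M-1}\big)=(4+o(1))MQ_M.\qquad∎$$

### A.5 Proof of Theorem 3

**Lemma 8.** *If the vectors of a nonempty set $T\subseteq\mathcal T_M$ have a common support, then some instance has $\eta(\gamma)=\frac12+\frac12\max_{t\in T}|t^\top\gamma|$.*

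*Proof.* Let $U$ be the support and put $t^\pm=\{i:t_i=\pm1\}$. With probability $1/2$, use the downward closure of all the sets $t^\pm$. Otherwise use that of all the sets $t^\pm\cup U^c$. The formula follows from $\max\{\gamma(t^+),\gamma(t^-)\}=(\gamma(U)+|t^\top\gamma|)/2$. ∎

**Upper bound.** The risk is 1-Lipschitz in $\ell_1$. Every point of $\Delta_M$ is within $\ell_1$ distance $\xi$ of a probability vector with denominator $m=\lceil M/\xi\rceil$. There are at most $\binom{m+M}{M}\le(3e/\xi)^M$ such vectors. Also $N_M(\xi)\le|\mathcal A_M|\le3^{M^2}$.

**Lower bound for $\xi\ge e^{-\sqrt M}$.** We may assume that $M$ is large and $\xi\le1/112$. Let $q=\lfloor1/\xi\rfloor$, and let $b$ be the least integer with $2^b>Mq$. Then $b=O(\sqrt M)$. Put $n=M-2b$, and write
$$\gamma=(g_1,\dots,g_n,\ a_0,\dots,a_{b-1},\ a'_0,\dots,a'_{b-1}).$$
For each $w\in[q]^n$, put $\omega=(2w,\ 1,2,\dots,2^{b-1},\ 1,2,\dots,2^{b-1})$. Consider four families of ternary linear forms:

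1. all signings of $\sum_j\pm(a_j-a'_j)$;
2. all signings of $\sum_j\pm(a_{j+1}-a_j-a'_j)$, over even $j\le b-2$;
3. the same over odd $j\le b-2$;
4. for each $\sigma\in\{\pm1\}^n$, one form $\sigma^\top g-\sum_j(\rho_ja_j+\rho'_ja'_j)$, with signs $\rho_j,\rho'_j$ satisfying $\sum_j(\rho_j+\rho'_j)2^j=2\sigma^\top w$.

The last signs exist by binary expansion, since $|\sigma^\top w|<2^b$. Each family has a common support and vanishes at $\omega$. Let $D_l$ be the largest absolute value of family $l$ at $\gamma$. By Lemma 8 and mixing, some instance has risk $\frac12+\frac18\sum_lD_l$. Its minimum is $\frac12$, so a $\xi$-optimal $\gamma$ has $\sum_lD_l\le8\xi$.

For such a $\gamma$, put $\lambda=a_{b-1}/2^{b-1}$ and $r_j=|a_j-\lambda2^j|$. Then $r_{b-1}=0$ and $2r_j\le r_{j+1}+|a_{j+1}-2a_j|$. Summing gives
$$\sum_jr_j\le D_1+D_2+D_3\le8\xi,\qquad\sum_j|a'_j-\lambda2^j|\le16\xi.$$
Choosing $\sigma$ to match the signs of $g-2\lambda w$ gives $\|g-2\lambda w\|_1\le D_4+24\xi\le32\xi$. Hence $\|\gamma-\lambda\omega\|_1\le56\xi\le1/2$. Since $\|\omega\|_1\le6Mq$, it follows that $\lambda\ge1/(12Mq)$, and so
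$$\|w-g/(2\lambda)\|_1\le192M.$$

The center $g/(2\lambda)$ depends only on $\gamma$. For every $x\in\mathbb R^n$, we have $\sum_{w\in\mathbb Z^n}e^{-\|w-x\|_1}\le4^n$. So one $\gamma$ is $\xi$-optimal for at most $4^Me^{192M}$ of the $q^n$ instances. As $b\ln q=O(M)$, we conclude that $\ln N_M(\xi)\ge M\ln(1/\xi)-O(M)$.

**Lower bound for $\xi<e^{-\sqrt M}$.** Let $\mathcal L$ be a list of size $N_M(\xi)$, and let $B$ be a uniform ternary $(M-1)\times M$ matrix. Choose a diagonal sign matrix $D$, depending on $B$, so that $BD$ has a kernel vector in $\Delta_M$. By Lemma 8 and mixing, some instance has risk
$$\frac12+\frac{\|BD\gamma\|_1}{2(M-1)}.$$
Hence some $\gamma\in\mathcal L$ has $\|BD\gamma\|_1\le2M\xi$. Fix one and put $\phi(B)=D\gamma$. The map $\phi$ takes at most $2^M|\mathcal L|$ values.

Let $T(u)=\{t\in\mathcal T_M:|t^\top u|\le2M\xi\}$. Since $\|\phi(B)\|_2\ge M^{-1/2}$, appending any row in $T(\phi(B))$ to $B$ gives a matrix with $s_{\min}\le4M^{3/2}\xi$. By (R4),
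$$3^{-M}\,\mathbb E|T(\phi(B))|\le\zeta:=4C_0M^2\xi+3^{-M+o(M)}.$$
So with probability at least $1/2$, the value $u=\phi(B)$ satisfies $|T(u)|\le2\zeta3^M$. Each such value has probability at most $(2\zeta)^{M-1}$, because all rows of $B$ must lie in $T(u)$. Therefore
$$|\mathcal L|\ge2^{-M-1}(2\zeta)^{-(M-1)}.$$
Finally, $\ln(1/\xi)>\sqrt M$ implies $\ln(1/\zeta)\ge(1-o(1))\min\{\ln(1/\xi),M\ln3\}$. ∎

### A.6 Proof of Theorem 4

**Lower bound.** Apply Lemma 2 to $W=\max_{J\in\mathcal K(z)}\alpha(J)$, which satisfies $\mathbb P\{W\ge\alpha(I)\}\ge\eta_I$.

**Tightness.** Draw $s$ uniformly from $[0,1)$, and use the downward closure of $\{\varnothing\}\cup\{I\in\mathcal I:\eta_I>s\}$. Its risk is $h_{\mathcal I}$. Joint risks cannot increase when a set grows, so a set $I\in\mathcal I$ belongs to this configuration exactly when $s<\eta_I$. The joint risks on $\mathcal I$ are thus preserved.

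**The minimum.** We show that $h_{\mathcal I}(\alpha)=\max_{w\in\mathcal W}\sum_Iw_I\alpha(I)$. The minimax theorem then gives (4).

Given $w\in\mathcal W$, lay half-open intervals of lengths $w_I$ consecutively from 0, in nondecreasing order of $\eta_I$. The interval of $I$ lies in $[0,\eta_I)$, where the integrand is at least $\alpha(I)$. Hence $h_{\mathcal I}(\alpha)\ge\sum_Iw_I\alpha(I)$.

Conversely, let $w_I$ be the measure of those $s$ at which $I$ attains the maximum in the integrand, breaking draws in a fixed order. Sets $J$ with $\eta_J\le\eta_I$ are selected only when $s<\eta_I$. So $w\in\mathcal W$, and it attains equality. ∎

### A.7 Proof of Corollary 2

Let $\mathcal I$ consist of $[M]$ and the singletons, and put $r=\min_k(\eta_k-\tau)/k\ge0$. Take $w_{[M]}=\tau$ and $w_{\{i\}}=r$.

The constraint for $\{i\}$ reads $\tau+kr\le\eta_k$, where $k$ is the largest index with $\eta_k=\eta_i$, and so it holds. The constraint for $[M]$ holds because $r=0$ if some $\eta_i=\tau$. Thus (4) gives the lower bound $\tau+r$.

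For $\alpha$ uniform on $[k]$, direct integration gives $h_{\mathcal I}(\alpha)=\tau+(\eta_k-\tau)/k$. The instance attaining equality in Theorem 4 therefore has minimum risk $\tau+r$. ∎
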